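# Matrix Bregman Divergences, Triangle Inequality and Similarity Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jensen-Bregman (JB) symmetrization was proposed as a route from Bregman divergences to metrics, from metrics to Hilbert space, and from there to fast algorithms. For matrices the second step fails. We show that fast search is possible nevertheless. Let $f$ be strictly convex, and suppose that the square root of the JB divergence of $\operatorname{tr}f$ satisfies the triangle inequality on $2\times2$ matrices. Then, on matrices of every size with spectra in a compact interval, the divergence is within a factor 512 of a sum of LogDet divergences. It also embeds in Euclidean space with average distortion bounded by an absolute constant. For each fixed $c$, it supports $c$-approximate near neighbor search among $N$ matrices with query time $N^{O(1/c)}$ and preprocessing time $N^{1+O(1/c)}$. These bounds count real arithmetic operations and omit factors polynomial in the matrix size, $\log N$ and the logarithm of a condition number. When $f''$ is log-convex, and assuming the Strong Exponential Time Hypothesis, we obtain a dichotomy: constant-factor search in strongly sublinear time is possible exactly when $2\times2$ matrices satisfy a relaxed triangle inequality.

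## 1 Introduction

Acharyya, Banerjee and Boley [4] asked which symmetrized Bregman divergences satisfy the triangle inequality, with the aim of making clustering and search scalable. They showed that the JB divergence of the cumulant of an infinitely divisible distribution is a squared Hilbert space distance. As an application they pointed to the matrix extension used for image search by Cherian et al. [9], the JB LogDet divergence.

That example lies outside the theory. Sra [15] proved that the JB LogDet divergence is the square of a metric that is not Hilbertian, so the "only if" part of [4, Lemma 2] does not hold. Virosztek [17] and Sra [16] proved the triangle inequality for the quantum Jensen-Shannon divergence and related examples, and Zhang [19] showed that the quantum Jensen-Shannon metric is not Hilbertian either. General search structures for Bregman divergences [1, 2] have costs exponential in the dimension. To our knowledge, no method for either matrix divergence was known to combine constant approximation, polynomial preprocessing and sublinear query time when the matrices are large.

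In this paper, we show that for matrix JB divergences the triangle inequality alone is enough. Let $f$ be any strictly convex function of one variable whose JB divergence is a squared metric on real $2\times2$ matrices. On any compact spectral interval we prove three results, with constants independent of $f$ and of the matrix size.

First, the divergence is within a factor 512 of a positive combination of shifted LogDet divergences (Theorems 4 and 5). Such combinations are the device by which [16, 17, 19] prove triangle inequalities. Thus, up to a constant, that device produces every example.

Second, every data set admits a nonexpansive map of the whole space into Euclidean space that retains a constant fraction of the average divergence between data points (Corollary 1). The map is explicit and is computed in time linear in the number of points. Dependence on the data is unavoidable. For LogDet on matrices of even size $d$, no data-independent hashing scheme separates near from far pairs at all scales with approximation below $d/2$ (Theorem 8).

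Third, for fixed $c$, $c$-approximate near neighbor queries take time $N^{O(1/c)}$ after $N^{1+O(1/c)}$ preprocessing, up to the polynomial factors specified in Section 2.2 (Theorem 9). Diagonal matrices contain a scaled Hamming cube, where the order $1/c$ is optimal for data-dependent hashing in the model of [6].

We also prove a converse. Chen, Chen and Rao [8] showed that a smooth $f$ gives a scalar JB metric exactly when $f''$ is log-convex. This class contains every nondegenerate univariate infinitely divisible cumulant. For this class, assuming the Strong Exponential Time Hypothesis (SETH), efficient constant-factor search on matrices is equivalent to a relaxed triangle inequality, and to an elementary condition on $f''$ (Corollary 2).

The closest algorithmic work is that of Andoni et al. [5] and Kush, Nikolov and Tang [11]. They derive search structures from nonlinear spectral gaps and from average distortion embeddings, and apply them to norms, including Schatten norms. We follow their strategy of centering a Mazur map. Our divergences are neither translation invariant nor homogeneous, so both the map and the centering are different.

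Section 2 collects background. Section 3 determines the structure imposed by the triangle inequality, and Section 4 constructs the embedding. Section 5 contains the search algorithm and the hardness result, and Section 6 concludes.

## 2 Background

We recall matrix JB divergences, the search problem and the complexity assumption.

**2.1 Matrix JB Divergences** Let $f$ be strictly convex on an open interval $\Theta$. For Hermitian $d\times d$ matrices with spectra in $\Theta$, put

$$\Delta_f(X,Y)=\tfrac12\operatorname{tr}f(X)+\tfrac12\operatorname{tr}f(Y)-\operatorname{tr}f\Big(\frac{X+Y}{2}\Big).$$

This is invariant under unitary conjugation and additive over diagonal blocks. The trace of a convex function is convex, so $f''\le g''$ on an interval implies $\Delta_f\le\Delta_g$ for spectra in that interval. A *relaxed triangle inequality* is a bound

$$\Delta_f(X,Z)\le K_0\big(\Delta_f(X,Y)+\Delta_f(Y,Z)\big)$$

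with a constant $K_0\ge1$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the operator norm.

The JB LogDet divergence is $S=\Delta_{-\log}$. If $s_1,\dots,s_d$ are the eigenvalues of $\log(X^{-1/2}YX^{-1/2})$, then

$$S(X,Y)=\sum_i\log\cosh(s_i/2).\tag{2.1}$$

In particular, $S(T^*XT,T^*YT)=S(X,Y)$ for invertible $T$.

**Theorem 1 ([15])** *$\sqrt S$ is a metric on positive definite matrices of every size.*

**Theorem 2 ([7])** *For positive definite $X,Y$, every unitarily invariant norm of $\log X-\log Y$ is at most that of $\log(X^{-1/2}YX^{-1/2})$.*

Applied to the Ky Fan norms, Theorem 2 gives a weak majorization of singular values. Hence $\operatorname{tr}H(\log X-\log Y)\le\sum_iH(s_i)$ for every even convex $H$.

**2.2 Near Neighbor Search** In the $(c,r)$-near neighbor problem we preprocess a set $P$ of $N$ matrices. Given a query $Q$ for which some $X\in P$ has $\Delta_f(X,Q)\le r$, we must return, with probability at least $0.9$, some $X'\in P$ with $\Delta_f(X',Q)\le cr$.

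Data and queries have spectra in a compact interval $J\subset\Theta$. Fix a bounded interval $(a,b)$ and a number $\Lambda\ge1$ with

$$J\subset(a,b)\subset\Theta,\qquad \operatorname{dist}(J,\{a,b\})\ge e^{-\Lambda}(b-a).$$

For $\Theta=(0,\infty)$ and $J=[\alpha,\beta]$, one can take $\Lambda=1+\log(\beta/\alpha)$. The parameter $\Lambda$ enters our running times polynomially and never enters an approximation factor.

Upper bounds count operations on real numbers. Values of $f''$, elementary functions, and uniform, Gaussian or exponential samples have unit cost. An eigendecomposition costs $\operatorname{poly}(d)$.

**2.3 Disjointness** We use SETH for randomized algorithms. It implies the following [18]. For every $\delta>0$ there is $C_1$ such that time $O(N^{2-\delta})$ does not suffice to decide whether two lists of $N$ subsets of $\{1,\dots,n\}$, with $n=\lceil C_1\log N\rceil$, contain a disjoint pair with one set from each list.

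**Theorem 3 ([14])** *For $2\le T\le n$ there is a polynomial-time protocol for disjointness of two subsets of $\{1,\dots,n\}$, held by Alice and Bob, of the following form. Merlin sends Alice $O(n\log T/T)$ bits, Alice and Bob toss $O(\log n)$ public coins, and Bob sends Alice $O(T\log T)$ bits. If the sets are disjoint, some message of Merlin makes Alice always accept. Otherwise she rejects with probability at least $1/2$, whatever Merlin sends.*

## 3 Matrix JB Divergences and Metrics

For $K\ge1$, call $f$ *$K$-admissible* if $f\in C^2(\Theta)$, the function $f''$ is positive and convex, and

$$(x-z)^2f''(x)\le K\,(y-z)^2f''(y)\quad\text{whenever $z,y\in\Theta$ and $x$ lies between them.}\tag{3.2}$$

We derive this condition by comparing a $2\times2$ matrix with a rotation of itself. Let $u<v$, $L=v-u$ and $X_v=\operatorname{diag}(u,v)$. Let $X_v'$ be the conjugate of $X_v$ by a rotation through an angle $\theta\in(0,\pi)$. Put $\varepsilon=(1-\cos\theta)/2$ and $\eta=\varepsilon L$. The midpoint of $X_v$ and $X_v'$ has eigenvalues $u+\eta$ and $v-\eta$, so

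$$D(u,v,\varepsilon):=\Delta_f(X_v,X_v')=f(u)+f(v)-f(u+\eta)-f(v-\eta).\tag{3.3}$$

For differentiable $f$, convexity gives $D\le\eta(f'(v)-f'(u))$. With $u$ and $\theta$ fixed, both $\Delta_f(X_v,X_w)$ and $\Delta_f(X_v',X_w')$ equal the scalar divergence $\Delta_f(v,w)$.

**Theorem 4** *Let $f$ be strictly convex. If $\sqrt{\Delta_f}$ satisfies the triangle inequality on real symmetric $2\times2$ matrices with spectra in $\Theta$, then $f$ is 32-admissible.*

*Proof.* Diagonal matrices give the scalar inequality

$$\Delta_f(x-2h,x+2h)\le2\Delta_f(x-2h,x)+2\Delta_f(x,x+2h).$$

On expansion, this says that the fourth differences of $f$ are nonnegative. Thus $f''''\ge0$ as a distribution, so $f\in C^2$ and $k=f''$ is convex.

The triangle inequality gives

$$\Big|\sqrt{D(u,w,\varepsilon)}-\sqrt{D(u,v,\varepsilon)}\Big|\le2\sqrt{\Delta_f(v,w)}.$$

Since $\Delta_f(v,w)=(k(v)/8+o(1))(w-v)^2$ as $w\to v$, we obtain $(\partial_vD)^2\le2Dk(v)$. On the other hand,

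$$\partial_vD=f'(v)-\varepsilon f'(u+\eta)-(1-\varepsilon)f'(v-\eta)\ge\varepsilon\big(f'(v)-f'(u+\eta)\big).$$

Fix $z<y$ in $\Theta$. Put $v=y$, $G(t)=f'(y)-f'(t)$ and $B=2(y-z)^2k(y)$. The two derivative bounds and $D\le\eta G(u)$ yield

$$\eta\,G(u+\eta)^2\le B\,G(u)\qquad(z\le u<u+\eta<y).\tag{3.4}$$

The left side is positive, so $k(y)>0$.

We claim that $(t-z)G(t)\le4B$ for $z<t<y$. If not, put $t_0=t$ and $t_{j+1}=t_j-2B/G(t_j)$. By induction, (3.4) gives $G(t_{j+1})\ge2G(t_j)$, and the total displacement is at most $4B/G(t)<t-z$. Then $G$ is unbounded on $[z,y]$, a contradiction.

Now let $z<x<y$. If $k(x)\le k(y)$, then (3.2) is immediate. Otherwise convexity gives $k\ge k(x)$ on $[z,x]$. The claim at $t=(z+x)/2$ gives $(x-z)^2k(x)/4\le4B$, which is (3.2) with $K=32$. The order $y<x<z$ follows by considering $f(-x)$. ∎

Admissibility involves only scalars, but it controls the divergence for every matrix size. The next proof uses least concave majorants, as is customary in interpolation theory.

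**Theorem 5** *Let $f$ be $K$-admissible, and let $J,\Lambda$ be as in Section 2.2. In time $\operatorname{poly}(\Lambda)$ one can compute $O(\Lambda)$ weights $w_j\ge0$ and affine functions $\ell_j$, with $|\log\ell_j|=O(\Lambda)$ on $J$, such that*

$$\Delta_f(X,Y)\le\rho(X,Y)^2:=\sum_jw_jS\big(\ell_j(X),\ell_j(Y)\big)\le16K\,\Delta_f(X,Y)\tag{3.5}$$

*for Hermitian matrices of every size with spectra in $J$. The function $\rho$ is a metric.*

*Proof.* After an affine change of variable, $(a,b)=(0,1)$. Put $\tau=x/(1-x)$, $u=\tau^2$ and $m(u)=x^2f''(x)$, so that $m(u)/u=(1-x)^2f''(x)$. Letting $z\to0$ and $z\to1$ in (3.2) gives

$$m(u)\le K(1+u/u')\,m(u')\qquad(u,u'>0).\tag{3.6}$$

Take the grid $u_j=2^{j+1/2}$ for $|j|\le\lceil3\Lambda\rceil+1$. Its range covers the image of $J$. Let $\hat m$ be the least nonnegative, nondecreasing, concave function on $[0,\infty)$ with $\hat m(u_j)\ge m(u_j)$ for all $j$. It is piecewise linear, vanishes at zero and is eventually constant. Hence

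$$\hat m(u)=\sum_j\sigma_j\min(u,u_j),\qquad\sigma_j\ge0.$$

The right side of (3.6) is affine in $u$, so it majorizes $\hat m$. Taking $u=u'$ gives $\hat m\le2Km$.

Conversely, let $u_j\le u\le u_{j+1}$. The corresponding points satisfy $x_j\le x\le x_{j+1}\le\sqrt2x_j$. Convexity of $f''$ gives

$$m(u)\le\max\{2m(u_j),m(u_{j+1})\}\le2\hat m(u_j)\le2\hat m(u).$$

Set $\tau_j=\sqrt{u_j}\ne1$, and define

$$\ell_j(x)=x+\tau_j(1-x),\qquad w_j=\frac{8\sigma_j\tau_j^2}{(1-\tau_j)^2},\qquad g=-\sum_jw_j\log\ell_j.$$

Then

$$x^2g''(x)=8\sum_j\sigma_j\Big(\frac{\tau\tau_j}{\tau+\tau_j}\Big)^2\in[\,2\hat m(u),\,8\hat m(u)\,].$$

Therefore $f''\le g''\le16Kf''$ on $J$, which proves (3.5). Each $\ell_j$ takes values between $1$ and $\tau_j$. Theorem 1 and Minkowski's inequality show that $\rho$ is a metric. ∎

When $f''$ is log-convex, even a relaxed triangle inequality forces the same structure.

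**Theorem 6** *Let $f''$ be positive and log-convex. The following are equivalent:*

1. *$\Delta_f$ satisfies a relaxed triangle inequality on real symmetric $2\times2$ matrices with spectra in $\Theta$.*
2. *$f$ is $K$-admissible for some $K$.*
3. *$\Delta_f$ satisfies a relaxed triangle inequality, with one constant, on Hermitian matrices of all sizes with spectra in $\Theta$.*

*Proof.* Theorem 5 gives $2\Rightarrow3$ with constant $32K$, and $3\Rightarrow1$ is trivial. Assume 1 with constant $K_0$. The function $k=f''$ is convex, so it remains to prove (3.2).

By reflection, assume $z<x<y$. We may also assume $k(x)>k(y)$. Replace $y$ by a minimizer of $k$ on $[x,y]$, which does not increase the right side of (3.2). Now $k$ is nonincreasing on $[z,y]$, and we rescale this interval to $[0,1]$.

Put $B=4K_0^2$. For $0\le u<v\le1/B$, define

$$L=v-u,\quad w=u+BL\le1,\quad G=\int_u^vk,\quad h=\frac{G}{2k(u)}\le\frac L2,\quad\varepsilon=\frac h{BL}.$$

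Then $D(u,v,\varepsilon)\le hG/B$ and $\Delta_f(v,w)\le B^2L^2k(v)/8$. By (3.3),

$$D(u,w,\varepsilon)=\int_u^w\min(t-u,w-t,h)\,k(t)\,dt\ge h\int_{u+h}^vk\ge hG/2.$$

The chain $X_w,X_v,X_v',X_w'$ gives $D(u,w,\varepsilon)\le K_0^2\big(D(u,v,\varepsilon)+2\Delta_f(v,w)\big)$. Combining these bounds,

$$G^2\le K_1L^2k(u)k(v),\qquad K_1=2K_0^2B^2.$$

Let $\lambda$ be the right derivative of $-\log k$. It is finite, nonnegative and nonincreasing on $[0,1)$. Log-convexity gives

$$G\ge k(u)\int_0^Le^{-\lambda(u)t}dt\ge\frac{k(u)L}{1+\lambda(u)L}.$$

Consequently

$$e^{\lambda(v)L}\le\frac{k(u)}{k(v)}\le K_1\big(1+\lambda(u)L\big)^2.\tag{3.7}$$

Choose $T>0$ with $e^T\ge K_1(1+2T)^2$. We claim that $\lambda(v)\le2T/v$ for $0<v\le1/B$. Otherwise put $v_0=v$ and $v_{j+1}=v_j-T/\lambda(v_j)$. By (3.7), $\lambda(v_{j+1})\ge2\lambda(v_j)$. The total displacement is at most $2T/\lambda(v)<v$, contradicting $\lambda(0)<\infty$.

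For $1/B\le x\le1$ we now have $k(x)\le k(1/B)\le e^{2TB}k(1)$. For $x<1/B$, (3.7) gives $x^2k(x)\le K_1(1+2T)^2k(1/B)$. This proves (3.2) with a constant depending only on $K_0$. ∎

**Example 1** On $(0,\infty)$, the generators with $f''(x)=x^{-\alpha}$, $\alpha\ge0$, all give scalar metrics. They are 1-admissible for $\alpha\le2$ and are not admissible for $\alpha>2$. The values $\alpha=1,2$ give the quantum Jensen-Shannon and LogDet divergences. The Poisson cumulant $e^x-1$ is not admissible on $\mathbb R$.

The operator convex function $1/(1+x)$ is not admissible on $(0,\infty)$ either. Thus operator convexity does not suffice in [19, Theorem 1.9]; the representation used there requires $f'$ to be operator monotone.

## 4 Matrix JB Divergences and Hilbert Space

By Theorem 5, it suffices to embed $S$. Define

$$H(s)=\begin{cases}s^2,&|s|\le1,\\2|s|-1,&|s|>1,\end{cases}\qquad\psi(s)=\operatorname{sign}(s)\sqrt{H(s)}.$$

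The function $\psi$ is $C^1$, 1-Lipschitz and concave on $[0,\infty)$. For $s\ge0$ we have $\tanh(1/2)\min(s,1)\le\tanh(s/2)\le\min(s,1)$. Integration gives

$$4\log\cosh(s/2)\le H(s)\le9\log\cosh(s/2).\tag{4.8}$$

The following is a two-scale version of the Hölder estimate for the noncommutative Mazur map [13].

**Lemma 1** *For Hermitian $A,B$, we have $\|\psi(A)-\psi(B)\|^2\le16\operatorname{tr}H(A-B)$.*

*Proof.* For reals $a\ne b$, put $m=\max(1,|a|,|b|)$. We first check that the slope of $\psi$ between $a$ and $b$ is at most $2/\sqrt m$. This is clear for $m=1$. Otherwise assume by symmetry that $a=m$. If $b\ge0$, concavity bounds the slope by $\psi(a)/a$. If $b<0$, it bounds the slope by $\psi(t)/t$, where $t=(a-b)/2\ge a/2$. In both cases the bound follows from $\psi(t)\le\sqrt{2t}$.

Let $r_y(a)=y/(a-iy)$. Then

$$\int_1^\infty|r_y(a)-r_y(b)|^2dy\ge\int_m^\infty\frac{(a-b)^2}{4y^2}dy\ge\frac{(\psi(a)-\psi(b))^2}{16}.$$

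If $(a_j,u_j)$ and $(b_l,v_l)$ are orthonormal eigenpairs of $A$ and $B$, every function $h$ satisfies

$$\|h(A)-h(B)\|^2=\sum_{j,l}|u_j^*v_l|^2|h(a_j)-h(b_l)|^2.$$

Hence $\|\psi(A)-\psi(B)\|^2\le16\int_1^\infty\|W_y\|^2dy$, where

$$W_y=r_y(A)-r_y(B)=y(A-iy)^{-1}(B-A)(B-iy)^{-1}.$$

Since $|r_y-i/2|=1/2$ on $\mathbb R$, we have $\|W_y\|_{op}\le1$. If $\sigma_j$ is the $j$-th singular value of $A-B$, the product formula bounds that of $W_y$ by $\sigma_j/y$. The result follows from $\int_1^\infty\min(1,\sigma^2/y^2)\,dy=H(\sigma)$. ∎

For invertible $T$, define

$$F_T(X)=\psi\big(\log(T^*XT)\big).$$

Lemma 1, Theorem 2, (2.1) and (4.8) give

$$\|F_T(X)-F_T(Y)\|^2\le144\,S(X,Y),\qquad\|F_T(X)\|^2\ge4\,S\big(X,(TT^*)^{-1}\big).\tag{4.9}$$

Thus $F_T$ retains distances to one point. We choose this point to be an approximate barycenter, as is done for the logarithm map in nonpositive curvature [10]. Below, $X,X'$ are independent samples from a probability measure on $N$ matrices.

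**Algorithm 1** Centering

1. Set $T=(\mathbb EX)^{-1/2}$ and $M=5d\Lambda^2$.
2. Compute $V=\mathbb EF_T(X)$.
3. If $\|V\|^2\le\frac12\mathbb E\|F_T(X)\|^2$, return $F=F_T/12$.
4. Replace $T$ by $Te^{-V/(6M)}$ and go to step 2.

**Theorem 7** *Suppose the $N$ matrices have spectra in $[e^{-\Lambda},e^\Lambda]$, with $\Lambda\ge1$. Algorithm 1 stops in time $N\operatorname{poly}(d,\Lambda)$. Its output satisfies $\|F(Y)-F(Z)\|^2\le S(Y,Z)$ for all positive definite $Y,Z$, and*

$$\mathbb E\|F(X)-F(X')\|^2\ge\tfrac1{144}\,\mathbb ES(X,X').$$

*Proof.* Write $\bar S=\mathbb ES(X,X')$. Theorem 1 and (4.9) give $\mathbb E\|F_T(X)\|^2\ge\bar S$ for every $T$. At termination,

$$\mathbb E\|F_T(X)-F_T(X')\|^2=2\big(\mathbb E\|F_T(X)\|^2-\|V\|^2\big)\ge\bar S.$$

Together with (4.9), this proves both inequalities. It remains to count iterations. If $\bar S=0$, the algorithm stops at once, so assume $\bar S>0$.

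Let $\Psi(s)=\int_0^s\psi$, so that $H(s)/2\le\Psi(s)\le s^2/2$. Consider the potential

$$\mathcal E(T)=\mathbb E\operatorname{tr}\Psi\big(\log(T^*XT)\big)\ge\bar S/2.$$

At the initial value $T_0$ it is at most $2d\Lambda^2$. Whenever $\mathcal E(T)\le2d\Lambda^2$, some data matrix has $\|\log(T^*XT)\|_{op}\le2d\Lambda^2+1/2$. Any two data matrices are within a factor $e^{2\Lambda}$ in the semidefinite order. Hence all of them have $\|\log(T^*XT)\|_{op}\le M$, and $\|V\|_{op}\le M$. Since $s^2\le MH(s)$ on $[-M,M]$,

$$\mathcal E(T)\le\tfrac M2\,\mathbb E\|F_T(X)\|^2.\tag{4.10}$$

Put $X_t=e^{-tV/2}T^*XTe^{-tV/2}$ and $e(t)=\mathcal E(Te^{-tV/2})$. From $\dot X_t=-(VX_t+X_tV)/2$ we get

$$e'(t)=-\mathbb E\operatorname{tr}\big(V\psi(\log X_t)\big),\qquad e'(0)=-\|V\|^2.$$

Let $e^{s_j}$ be the eigenvalues of $X_t$, and write $V$ in an eigenbasis of $X_t$. The divided difference formula for the derivative of a matrix function gives

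$$e''(t)=\mathbb E\sum_{j,l}|V_{jl}|^2\frac{\psi(s_j)-\psi(s_l)}{2\tanh((s_j-s_l)/2)},$$

where the quotient is $\psi'(s_j)$ if $s_j=s_l$. For $0\le t\le1$ we have $|s_j|\le2M$. Since $\psi$ is 1-Lipschitz and $u\coth u\le1+u$ for $u>0$, it follows that $e''(t)\le3M\|V\|^2$.

The step $t=1/(3M)$ therefore decreases $\mathcal E$ by at least $\|V\|^2/(6M)$. When the stopping test fails, (4.10) shows that this is at least $\mathcal E/(6M^2)$.

Finally, comparison of second derivatives shows that $S(Y,Z)$ is within a factor $e^{2\Lambda}$ of $\|Y-Z\|^2/8$ on our spectral range. By (4.8) and (4.10),

$$\mathcal E(T_0)\le\tfrac{9M}2\,\mathbb ES(X,\mathbb EX)\le\tfrac{9M}4e^{4\Lambda}\bar S.$$

So there are $O(M^2(\Lambda+\log M))$ iterations. ∎

**Corollary 1** *Let $f$ be $K$-admissible. For any probability measure on $N$ matrices with spectra in $J$, one can compute in time $N\operatorname{poly}(d,\Lambda)$ a Euclidean map $F$ with*

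$$\|F(Y)-F(Z)\|\le\rho(Y,Z),\qquad\mathbb E\|F(X)-F(X')\|^2\ge\tfrac1{144}\,\mathbb E\rho(X,X')^2.$$

*The first bound holds for all $Y,Z$ with spectra in $J$. The map has dimension $O(\Lambda d^2)$ and is stored and evaluated at cost $\operatorname{poly}(d,\Lambda)$. After rescaling $F$, both bounds hold with $\sqrt{\Delta_f}$ in place of $\rho$ and $2304K$ in place of 144.*

*Proof.* Apply Theorem 7 to the law of each $\ell_j(X)$, obtaining maps $F_j$. Take $F(X)=(\sqrt{w_j}\,F_j(\ell_j(X)))_j$ and use (3.5). ∎

The map has to depend on the data. The next proof is an averaging argument of the kind used for relative property (T).

**Theorem 8** *Let $d=2k$, $1\le c<k$ and $p_2<p_1$. For all sufficiently large $r$, no real positive semidefinite kernel with unit diagonal on the real positive definite $d\times d$ matrices is at least $p_1$ wherever $S\le r$ and at most $p_2$ wherever $S\ge cr$.*

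*Proof.* Suppose such kernels exist for a sequence $r\to\infty$. Let $\Gamma$ be the additive group of rational $k\times k$ matrices. For $A\in\Gamma$, let $\Pi_A$ be the orthogonal projection onto the graph of $A$ in $\mathbb R^{2k}$. Fix $1<\lambda<k/c$ and put $X_A=I+e^{r/\lambda}\Pi_A$. Since $\Pi_A+\Pi_B$ has rank $k+\operatorname{rank}(A-B)$,

$$S(X_A,X_B)/r\to\operatorname{rank}(A-B)/\lambda.$$

Take a pointwise subsequential limit of the kernels on the countable set $\Gamma\times\Gamma$, and average over translations with an invariant mean. This gives a positive definite function $\varphi$ on $\Gamma$ with $\varphi(0)=1$. It is at least $p_1$ on matrices of rank at most one and at most $p_2$ on invertible matrices.

By Bochner's theorem, $\varphi$ is the Fourier transform of a probability measure $\nu$ on the characters of $\Gamma$. Its mean over a subgroup is the $\nu$-measure of the annihilator of that subgroup.

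Let $u_j=(1,j,\dots,j^{k-1})^T$ and $\Gamma_j=\{u_jv^T:v\in\mathbb Q^k\}$. Each annihilator $\Gamma_j^\perp$ has measure at least $p_1$. Any $k$ of the groups $\Gamma_j$ generate $\Gamma$, so a nontrivial character lies in at most $k-1$ annihilators. Thus $np_1\le n\nu\{1\}+k-1$ for every $n$, and $\nu\{1\}\ge p_1$. Averaging over $\mathbb ZI$ gives $\nu\{1\}\le p_2$, a contradiction. ∎

Collision probabilities of a random hash function form such a kernel, so Theorem 8 applies to data-independent hashing. Applied to $\exp(-\|F(X)-F(Y)\|^2/r)$, it also excludes any Hilbert space map with $S/c\le\|F(X)-F(Y)\|^2\le S$ and $c<d/2$.

## 5 Search Algorithms

Kush et al. [11] showed that efficient average distortion embeddings yield search structures. We give a direct construction, which has exponent $O(1/c)$ for the divergence and nearly linear preprocessing. In Sections 5.1 and 5.2, $f$ is $K$-admissible, points are matrices with spectra in $J$, and $B(z,s)$ is a closed ball of the metric $\rho$.

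**5.1 Hashing with JB Divergences** We first turn the average guarantee into a guarantee for each point. Put $\kappa=10^{-6}$.

**Lemma 2** *Let $\mu$ be a probability measure on $N$ points, and let $R>0$. In time $N\operatorname{poly}(d,\Lambda,\log N)$ one can sample a data point $z$, called the pivot, and a $(145/R)$-Lipschitz Euclidean map $G$ with the following property. For every point $y$, and $x\sim\mu$ drawn independently,*

$$\Pr\big[\rho(y,z)\le R\ \text{ or }\ \|G(x)-G(y)\|\ge1\big]\ge\kappa.$$

*Proof.* Let $s(x)$ be the least radius with $\mu(B(x,s(x)))\ge1/2$. Draw $z\sim\mu$ and put $s=s(z)$. Let $\nu$ be $\mu$ conditioned on $B(z,3s)$, and let $F$ be given by Corollary 1 for $\nu$. Set

$$G=\big(2\rho(\cdot,z),\,144F\big)/R.$$

With probability at least $1/4$, we have $\mu\{x:s(x)<s\}\le1/4$. Fix such a $z$, and suppose $\rho(y,z)>R$. Call $x$ *separated* if $\|G(x)-G(y)\|\ge1$. It suffices to show that the separated points have $\mu$-mass at least $4\kappa$.

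If $s\le R/2$, all of $B(z,s)$ is separated. If $s>R/2$ and $\mu(B(z,3s))<3/4$, then either $B(z,s)$ or the complement of $B(z,3s)$ is separated, according as $\rho(y,z)\ge2s$ or not.

In the remaining case, $s>R/2$ and $\nu\le\frac43\mu$. The points with $s(x)\ge s$ have $\nu$-mass at least $2/3$. Each of them is at distance at least $s$ from a set of $\nu$-mass at least $1/3$. Hence $\mathbb E_\nu\rho^2\ge2s^2/9$.

Let $\pi$ be the $\nu$-mass of the points with $\|F(x)-F(y)\|\ge s/72$. These points are separated. The support of $\nu$ has diameter at most $6s$, so

$$2(s/36)^2\le\mathbb E_\nu\|F(x)-F(x')\|^2\le(s/36)^2+2\pi(6s)^2.$$

Therefore $\pi\ge1/93312$, and $3\pi/4\ge4\kappa$. ∎

Algorithm 2 applies Lemma 2 adaptively along a binary tree of depth $m$. This gives each point a distribution on the leaves, from which one leaf is selected by consistent sampling as in [12].

**Algorithm 2** JB-Hash$(P,R,m)$

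1. At the root, put $\pi_{\rm root}\equiv1$.
2. At each node $v$ of depth less than $m$, using fresh randomness:
   - Apply Lemma 2 to the measure $\mu_v(x)\propto\sqrt{\pi_v(x)}$ on $P$, obtaining $z_v$ and $G_v$.
   - Draw a standard Gaussian vector $g_v$ and a uniform $U_v\in[0,2\pi]$. Put $\theta_v(x)=\langle g_v,G_v(x)\rangle+U_v$.
   - Give the two children the functions $\pi_v\cos^2\theta_v$ and $\pi_v\sin^2\theta_v$.
3. Draw independent standard exponential variables $E_\omega$ at the leaves.
4. Return all pivots and the hash function $h(x)=\arg\min_\omega E_\omega/\pi_\omega(x)$.

For any fixed point, all the numbers $\pi_v(x)$ are almost surely positive.

**Lemma 3** *Let $p\in P$, and let $\mathcal A$ be the event that no pivot is within distance $R$ of $p$.*

1. *If $\rho(p,q)\le R/(145\sqrt m)$, then $\Pr[h(p)=h(q)]\ge1/6$.*
2. *$\mathbb E\big[\mathbb 1_{\mathcal A}\,|\{x\in P:h(x)=h(p)\}|\big]\le e^{-\kappa m/10}|P|$.*

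*Proof.* Passing from a node $v$ to the sum over its two children multiplies $\sqrt{\pi_v(x)\pi_v(y)}$ by

$$\beta_v(x,y)=\max\big\{|\cos(\theta_v(x)-\theta_v(y))|,\ |\cos(\theta_v(x)+\theta_v(y))|\big\}.$$

Condition on $G_v$ and put $t=\|G_v(x)-G_v(y)\|$. The difference of the angles is Gaussian with variance $t^2$. Their sum modulo $2\pi$ is uniform and independent of the difference. Using $\max(\cos^2a,\cos^2b)\le1-\sin^2a\sin^2b$, we obtain

$$\mathbb E\beta_v\ge e^{-t^2/2},\qquad\mathbb E\beta_v^2\le1-\tfrac14\big(1-e^{-2t^2}\big).\tag{5.11}$$

In particular, $\mathbb E\beta_v\le0.9$ when $t\ge1$.

For part 1, $t^2\le1/m$ at every node. Induction on depth shows that $b=\sum_\omega\sqrt{\pi_\omega(p)\pi_\omega(q)}$ has $\mathbb Eb\ge e^{-1/2}$. Given the tree, integration over $E_\omega$ gives

$$\Pr[h(p)=h(q)=\omega]=\Big(\sum_{\omega'}\max\Big\{\frac{\pi_{\omega'}(p)}{\pi_\omega(p)},\frac{\pi_{\omega'}(q)}{\pi_\omega(q)}\Big\}\Big)^{-1}\ge\frac{\pi_\omega(p)\pi_\omega(q)}{\pi_\omega(p)+\pi_\omega(q)}.$$

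By Cauchy-Schwarz, the sum over $\omega$ is at least $b^2/2$. Its expectation is at least $1/(2e)>1/6$.

For part 2, call a node *open* if no strict ancestor has its pivot within distance $R$ of $p$. Put

$$W_j=\sum_{v\text{ open of depth }j}\ \sum_{x\in P}\sqrt{\pi_v(p)\pi_v(x)}.$$

At the next level, the contribution of an open node $v$ is multiplied by

$$\mathbb 1[\rho(p,z_v)>R]\ \mathbb E_{x\sim\mu_v}\beta_v(x,p).$$

By Lemma 2 and (5.11), this factor has conditional expectation at most $1-\kappa/10$. Hence $\mathbb EW_m\le e^{-\kappa m/10}|P|$.

Given the tree, $h(x)$ has law $(\pi_\omega(x))_\omega$. So the probability that $h(x)=h(p)=\omega$ is at most $\sqrt{\pi_\omega(x)\pi_\omega(p)}$. On $\mathcal A$ every leaf is open, and part 2 follows. ∎

**5.2 Search with the Triangle Inequality** We can now prove the main result.

**Theorem 9** *There is an absolute constant $C$ with the following property. Let $f$ be $K$-admissible, let $c\ge1$ be fixed, and let $r>0$. For Hermitian $d\times d$ matrices with spectra in $J$, the $(c,r)$-near neighbor problem for $\Delta_f$ can be solved with*

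$$\text{preprocessing time and space}\quad N^{1+CK/c}\operatorname{poly}(d,\Lambda,\log N),$$

$$\text{query time}\quad N^{CK/c}\operatorname{poly}(d,\Lambda,\log N).$$

*In particular, this holds with $K=32$ for every strictly convex $f$ such that $\sqrt{\Delta_f}$ is a metric on real symmetric $2\times2$ matrices with spectra in $\Theta$.*

*Proof.* Put $r_1=\sqrt{16Kr}$, $R=\sqrt{cr}/2$ and $m=\lfloor(R/(145r_1))^2\rfloor$. If $\kappa m<36$, then $c/K$ is bounded by an absolute constant, and a linear scan suffices for large enough $C$. Assume $\kappa m\ge36$, and put

$$n=\Big\lceil\frac{20\log(2N)}{\kappa m}\Big\rceil.$$

Apply JB-Hash to $P$, then independently to each nonempty bucket, and continue for $n$ levels. Build $5\cdot6^n$ independent copies of this structure. In each copy, a query follows its hash values until it meets an empty bucket or passes the last level. Among all pivots of the hash functions it evaluates, it returns the one closest in $\rho$.

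Suppose $p\in P$ and $\Delta_f(p,q)\le r$. Then $\rho(p,q)\le r_1$. In one copy, Lemma 3(1) shows that $q$ follows $p$ through all levels with probability at least $6^{-n}$.

The bucket of $p$ always has size at least one. By iterating Lemma 3(2), the probability that $p$ meets no pivot within distance $R$ is at most

$$Ne^{-\kappa mn/10}\le\tfrac12e^{-\kappa mn/20}\le\tfrac12\,6^{-n}.$$

So, with probability at least $6^{-n}/2$, the query examines a pivot within distance $R+r_1\le2R$. Some copy succeeds with probability at least $1-e^{-5/2}>0.9$. The returned point then has $\Delta_f\le\rho^2\le4R^2=cr$.

Each level of each copy costs $2^mN\operatorname{poly}(d,\Lambda,\log N)$ to build and $2^m\operatorname{poly}(d,\Lambda)$ to query. Here $2^m$ is bounded in terms of $c$, and

$$6^n\le6(2N)^{36/(\kappa m)}=O\big(N^{CK/c}\big).\qquad∎$$

**Example 2** Singular density matrices can be included for the quantum Jensen-Shannon divergence. For $0<\epsilon<1$, the function $x\log x-(x+\epsilon)\log(x+\epsilon)$ is convex on $[0,1]$, with oscillation at most $\epsilon(2+\log(1/\epsilon))$. Adding $\epsilon I$ to two states therefore decreases their divergence by at most $d$ times this amount. Choose $\epsilon$ so that the decrease is at most $r$. Theorem 9 then gives approximation $c+1$ on all density matrices, with $\Lambda=O(\log(2+d/r))$.

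**5.3 Search without the Triangle Inequality** A single badly violated triangle can be used to encode disjointness. The encoding resembles the reduction from partial match to Bregman search in [3]. Theorem 3 lets us use a fixed triangle, so the condition number stays bounded as $N$ grows.

**Theorem 10** *Assume SETH. Let $f$ be strictly convex, and suppose $\Delta_f$ satisfies no relaxed triangle inequality on real symmetric $2\times2$ matrices with spectra in $\Theta$. For all $c,b\ge1$ and $0<\epsilon<1$, there is a compact $J\subset\Theta$ such that no algorithm solves the $(c,r)$-near neighbor problem, for all $d$ and $r$ and rational matrices with spectra in $J$, with preprocessing time $N^b\operatorname{poly}(d)$ and query time $N^{1-\epsilon}\operatorname{poly}(d)$. Here time is measured in the usual discrete model.*

*Proof.* Put $\gamma=1/(2b)$. Take a disjointness instance from Section 2.3 with $\delta=\gamma\epsilon/3$. Choose the constant $T$ in Theorem 3 so that Merlin has at most $N^{\gamma\epsilon/2}$ messages for large $N$. Bob has a constant number $L$ of possible messages, and there are $R=\operatorname{polylog}N$ outcomes of the coins.

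By hypothesis and continuity, there are rational $2\times2$ matrices $A,B,C$ with

$$\Delta_f(A,C)>2cL\eta,\qquad\eta=\Delta_f(A,B)+\Delta_f(B,C)>0.$$

Let $J$ contain their spectra. Form block diagonal matrices with one block for each pair consisting of a coin outcome and a message of Bob.

For each set in Bob's list, create a data matrix. Its block is $A$ if Bob sends that message on that outcome, and $B$ otherwise. For each set in Alice's list and each message of Merlin, create a query. Its block is $C$ if Alice rejects, and $B$ otherwise.

For a disjoint pair and a suitable message of Merlin, no block pairs $A$ with $C$. The divergence is then at most $RL\eta$. For an intersecting pair and any message, at least $R/2$ blocks pair $A$ with $C$. The divergence is then at least $R\Delta_f(A,C)/2$. Choose a rational $r$ with $RL\eta\le r<R\Delta_f(A,C)/(2c)$. Then a successful $(c,r)$-query finds a disjoint pair whenever one exists, and each answer can be checked directly.

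Split the data into groups of size $N^\gamma$ and put every query to every group. Up to polylogarithmic factors, preprocessing costs at most $N^{3/2}$, and the queries cost

$$N^{1+\gamma\epsilon/2}\,N^{1-\gamma}\,N^{\gamma(1-\epsilon)}=N^{2-\gamma\epsilon/2}.$$

The total is $O(N^{2-\delta})$, contradicting SETH. ∎

**Corollary 2** *Let $f''$ be positive and log-convex. Exactly one of the following holds.*

1. *Condition (3.2) holds for some $K$, and $\Delta_f$ satisfies a relaxed triangle inequality. For every $\epsilon>0$, approximation $O(K/\epsilon)$ is achievable on every compact $J$, with query time $N^\epsilon$ and preprocessing time $N^{1+\epsilon}$, up to factors $\operatorname{poly}(d,\Lambda,\log N)$.*
2. *Condition (3.2) fails for every $K$, and every relaxed triangle inequality fails on $2\times2$ matrices. Under SETH, the lower bound of Theorem 10 holds for every constant approximation factor.*

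*Proof.* Combine Theorems 6, 9 and 10. ∎

## 6 Conclusion

For JB divergences of trace functions, the triangle inequality on $2\times2$ matrices determines the geometry in every matrix size up to an absolute constant. It does not give a Hilbert space embedding of bounded distortion. It does give one on average, and this suffices for sublinear search with constant approximation, in particular for the LogDet and quantum Jensen-Shannon divergences. When $f''$ is log-convex, a relaxed triangle inequality is sufficient and, under SETH, necessary. We have not shown that a relaxed triangle inequality is sufficient without log-convexity. The constant in the search exponent is also large, and would have to be reduced before the method could be practical.
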